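\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Symmetric Capacity and Minimum Energy Function of a Cell-Partitioned Mobile Network with Paired Traffic and Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest common rate of a cell-partitioned mobile ad hoc network, and the least average energy needed for each smaller rate, when arbitrary network codes are allowed. Urgaonkar and Neely computed both quantities for routing and left open the problem with coding and wireless broadcast. As in their model, users move independently according to a common ergodic Markov chain and exchange traffic in fixed pairs. A transmission reaches up to $L-1$ receivers, at most one of them outside the sender's cell, and schedules do not depend on packet contents. We obtain closed forms for every network size and every $L\geq2$. For $L=2$ they equal the routing expressions, so coding without broadcast gains nothing. With broadcast the gain can approach a factor of two. An entropy inequality gives the converse, and a $2$-hop XOR algorithm approaches both limits with finite delay. We also find the capacity when several users in adjacent cells can listen, under explicit conditions on the network parameters.
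\end{abstract}

\begin{IEEEkeywords}
delay tolerant networks, mobile ad hoc network, network coding, capacity, minimum energy scheduling
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

The capacity of a mobile ad hoc network is the largest rate at which all of its users can send at once. Its minimum energy function gives the average power needed to sustain each lower rate. Both depend on what relays may do with the packets they hear. In this paper we compute both for a cell-partitioned network in which a relay may transmit any function of its observations.

Grossglauser and Tse \cite{GT} showed that $2$-hop relaying gives mobile users a throughput that stays positive as the network grows. Neely and Modiano \cite{NM} found the exact routing capacity of a cell-partitioned network. Urgaonkar and Neely \cite{UN} extended it to Markovian mobility with communication between adjacent cells, and also found the minimum energy function. An exact routing capacity for Poisson meetings appears in \cite{CSZJ}. The converses in \cite{NM,UN,CSZJ} count the hops of each packet, so they require packets to stay intact.

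Less is known when packets can be mixed. The example in \cite[Sec.~V]{UN} shows that coding with overhearing can improve on routing, and that paper poses the exact limits under coding as an open problem. It also leaves open whether coding helps without overhearing. The latter is a multiple unicast question on an undirected graph, and coding is now known to beat routing on some such graphs \cite{ZLL}. Other work bounds the coding gain in static random networks \cite{LGT}, bounds it for a particular XOR architecture \cite{LLC}, or studies the scaling of throughput and delay with coding in mobile networks \cite{YYS,KYS}. We know of no earlier exact capacity for the model of \cite{NM,UN} under general codes.

Our main result gives this capacity for the paired, equal-rate traffic of \cite{UN}, with overhearing inside the sender's cell and schedules that are independent of packet contents. Consider a transmission of $R$ packets shared by $k$ users, including the sender. We give it the \emph{value} $R$ if these users include a source-destination pair, and $R(k-1)/k$ otherwise. We prove that no code delivers packets faster than it accumulates value, and that a $2$-hop algorithm approaches this bound. Theorem~1 of \cite{UN} is recovered when every transmission has one receiver, now with a converse that covers all codes. (Sec.~\ref{sec:capacity})

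The same values determine the minimum energy function, which is piecewise linear and uses transmissions in decreasing order of value. (Sec.~\ref{sec:energy})

We then let any number of users in adjacent cells listen. The value bound remains exact under either of two explicit conditions. For arbitrary permutation traffic with uniform locations and bounded adjacency, we determine the capacity to within $O(C^{-1/2})$, where $C$ is the number of cells. (Sec.~\ref{sec:ext})

Several ingredients come from earlier work. Serving $k-1$ receivers with one XOR is standard in index coding \cite{BK}, wireless network coding \cite{COPE}, and coded caching and computing \cite{JCM,LMYA}. The case $k=3$ is used in the example of \cite{UN}, whose randomized scheduling and drift analysis we also adapt. Our converse tracks a conditional total correlation. Cerf, Massar and Schneider \cite{CMS} showed that public messages cannot increase this quantity, and it has recently been used to bound coding rates on undirected graphs \cite{TI}. Averaging over subsets of users is familiar from converses for data exchange \cite{LMYA,KNL}. Those converses start from a given uncoded placement of side information. Here the side information may be coded, and the transmissions that create it must be paid for. Lemma~\ref{lem:entropy}, which accounts for both its creation and its use across groups of different sizes, is the main new step.

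\section{Network Model}
\label{sec:model}

\subsection{Cell-Partitioned Structure}
There are $C\geq2$ cells and $N=2M$ users, and $\theta=N/C$. Cell $c$ is adjacent to a set $\mathcal{B}_c$ of at most $J$ other cells. Time is slotted, and users change cells only between slots.

\subsection{Mobility Model}
The users follow independent copies of an irreducible aperiodic Markov chain on the cells. Its stationary distribution $\pi$ need not be uniform. Put
\[
\beta_c=\sum_{i\in\mathcal{B}_c}\pi_i,\qquad \Pi_c=\frac{\beta_c}{1-\pi_c}.
\]
Let $\chi(t)$ be the vector of user locations in slot $t$. It is itself a finite irreducible aperiodic chain. Hence for each $\epsilon>0$ there is an integer $d=d(\epsilon)\geq1$ such that all its $d$-step transition probabilities are within a factor $1\pm\epsilon$ of the stationary ones. Every $f\geq0$ with steady-state mean $f_{av}$ then satisfies
\begin{equation}
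(1-\epsilon)f_{av}\leq\E{f(\chi(t+d))\mid\chi(t)}\leq(1+\epsilon)f_{av}.
\label{eq:mix}
\end{equation}

\subsection{Traffic Model}
The users form $M$ fixed \emph{pairs} $\{u,u'\}$, and all packets of $u$ are destined for its partner $u'$. A set of users is \emph{pair-free} if it contains no pair. Arrivals at each user are i.i.d.\ over slots and independent of mobility, with mean $\lambda$ and maximum $A_{max}$. Each packet has a payload of $b$ bits, for an arbitrary fixed $b\geq1$. Payloads are independent and uniformly distributed. Buffers are unlimited and start empty.

\subsection{Communication Model}
\label{sec:comm}
Fix integers $L\geq2$ and $R_1\geq R_2\geq0$, with $R_1\geq1$. A \emph{transmission} is a triple $(s,K,R)$, where $K$ is a set of users with $s\in K$ and $2\leq|K|\leq L$. The sender $s$ emits $Rb$ bits, and the other members of $K$ hear them without error. For a sender in cell $c$, two kinds of transmission are permitted:
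\begin{enumerate}
\item $R=R_1$, and all of $K$ is in cell $c$.
\item $R=R_2$, one member of $K$ is in a cell of $\mathcal{B}_c$, and the rest of $K$ is in cell $c$.
\end{enumerate}
Each cell originates at most one transmission per slot, at a cost of one unit of energy. As in \cite{UN}, cells do not interfere with each other, and a user can send and listen in the same slot.

Let $\omega$ comprise all locations, arrival counts and random control choices. It is independent of the payloads. A \emph{policy} chooses its transmissions $(s,K,R)$ as a function of $\omega$. The bits sent may be any function of $\omega$, the sender's own payloads, and the bits it heard in earlier slots.

After $T$ slots the policy declares $\Lambda(T)$ of the arrived packets to be delivered, and this set is also a function of $\omega$. Each destination must reproduce its declared payloads from $\omega$, its own payloads and what it has heard. The probability $\epsilon_T$ that any of these estimates is wrong must tend to zero. The policy \emph{supports} the arrival rate $\lambda$ if
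\begin{equation}
\limsup_{T\to\infty}\frac{\E{\Lambda(T)}}{NT}\geq\lambda.
\label{eq:support}
\end{equation}
Its average energy per user, $\overline e$, is the upper limit of the expected number of transmissions in $T$ slots divided by $NT$. The \emph{capacity} is the supremum of the supportable rates. The \emph{minimum energy function} $\Phi(\lambda)$ is the infimum of $\overline e$ over policies that support $\lambda$.

\subsection{Discussion of Model}
For $L=2$ the permitted transmissions are those of \cite[Sec.~II]{UN}. Taking $L=N$ adds the broadcast assumption of \cite[Sec.~V]{UN}, under which everyone in the sender's cell overhears. Permitting smaller sets $K$ as well changes nothing, since a user can ignore what it hears.

Condition (\ref{eq:support}) holds whenever the time average expected backlog is finite. Our converse therefore applies to all stable policies, including nonlinear codes and policies that know future locations. Our algorithm uses only current local positions and packet identifiers, and it makes no decoding errors. We do not charge for headers. Physical layer cooperation, and signaling payload bits through the schedule, are outside the model.

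\section{Network Capacity}
\label{sec:capacity}

For $k\geq1$ define $g_k=1-1/\min\{k,L\}$.

\begin{thm}
\label{thm:capacity}
The network of Sec.~\ref{sec:model} has capacity
\begin{align}
\mu_L=\frac1\theta\Big[R_1q+\sum_{k=1}^{M}\Big(&q_k\max\{R_1g_k,R_2\}+z_kR_1g_k\nonumber\\
&+p_k\max\{R_1g_k,R_2g_{k+1}\}\Big)\Big]
\label{eq:mu}
\end{align}
packets per slot per user. Here $q$ is the steady-state probability, averaged over cells, that a cell contains a pair. The numbers $q_k,p_k,z_k$ are the corresponding probabilities that a cell contains exactly $k$ users and no pair, and that its adjacent cells contain, respectively,\\
$q_k$: the partner of at least one of these $k$ users;\\
$p_k$: at least one user, but none of these partners;\\
$z_k$: no users.
\end{thm}

With $h_k(c)=2^k\binom Mk\pi_c^k(1-\pi_c)^{N-k}$, these probabilities are (Appendix~B)
\begin{align}
q&=\frac1C\sum_c\big[1-(1-\pi_c^2)^M\big],\nonumber\\
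q_k&=\frac1C\sum_ch_k(c)\big[1-(1-\Pi_c)^k\big],\nonumber\\
p_k&=\frac1C\sum_ch_k(c)\big[(1-\Pi_c)^k-(1-\Pi_c)^{N-k}\big],\nonumber\\
z_k&=\frac1C\sum_ch_k(c)(1-\Pi_c)^{N-k}.
\label{eq:probs}
\end{align}

The \emph{value} of $(s,K,R)$ is $R$ if $K$ contains a pair, and $R(1-1/|K|)$ otherwise. Let $V_c=V_c(\chi)$ be the largest value of a transmission permitted in cell $c$, or zero if there is none. On the events that define $q,q_k,p_k,z_k$, it equals $R_1$, $\max\{R_1g_k,R_2\}$, $\max\{R_1g_k,R_2g_{k+1}\}$ and $R_1g_k$, respectively. Thus, with steady-state expectations,
\begin{equation}
\mu_L=\frac1N\sum_c\E{V_c}.
\label{eq:muV}
\end{equation}
We first show that no policy exceeds this rate, and then give an algorithm for every smaller rate.

\subsection{Proof of Necessity}
\label{sec:necessity}

We begin with an inequality for a fixed schedule. It is stated for a general partition of the users, which Sec.~\ref{sec:perm} will need. For Theorem~\ref{thm:capacity} the blocks are the pairs.

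Let the users be partitioned into $m$ \emph{blocks}. User $u$ holds a finite-valued message $W_u$ for a destination $\sigma(u)\neq u$. The messages are independent, and $W_u$ is constant unless $u$ and $\sigma(u)$ lie in the same block. Strings $X_1,\ldots,X_n$ are sent in order. String $X_i$ has $\ell_i$ bits and is seen by a set $K_i$ that contains its sender $s_i$. Write
\[
Z_u^i=\big(W_u,\ (X_j: j\leq i,\ u\in K_j)\big),\qquad Z_u=Z_u^n,
\]
and assume that $X_i$ is a function of $Z_{s_i}^{i-1}$. Let $v(K)=1$ if two members of $K$ share a block, and $v(K)=1-1/|K|$ otherwise.

\begin{lem}
\label{lem:entropy}
With $\eta=\sum_uH(W_u\mid Z_{\sigma(u)})$, we have
\[
\sum_uH(W_u)\leq\sum_{i=1}^nv(K_i)\,\ell_i+m\eta .
\]
\end{lem}

\begin{IEEEproof}
Let $W$ be the collection of all messages. Every $X_i$ is a function of $W$. For a block $P$, let $W_P$ and $Z_P$ collect $W_u$ and $Z_u$ over $u\in P$.

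Given a set $\cA$ of blocks, call $i$ \emph{exposed} if $K_i$ meets a block in $\cA$ or has two members in any one block. Otherwise call $i$ \emph{hidden from} $\cA$. Let $\Gamma^i$ consist of the messages $W_P$ with $P\in\cA$ and the exposed strings among $X_1,\ldots,X_i$. Put $\Gamma_\cA=\Gamma^n$ and
\[
\Psi_i=\sum_uH(Z_u^i\mid\Gamma^i)-H(W\mid\Gamma^i).
\]

\emph{1) Upper bound on $\Psi_n$:} Independence of the messages gives $\Psi_0=0$. Suppose that $i$ is exposed, so that $\Gamma^i=(\Gamma^{i-1},X_i)$. For every user,
\[
H(Z_u^i\mid\Gamma^i)=H(Z_u^{i-1}\mid\Gamma^{i-1},X_i)\leq H(Z_u^{i-1}\mid\Gamma^{i-1}).
\]
For $u=s_i$ the decrease is exactly $H(X_i\mid\Gamma^{i-1})$, because $X_i$ is a function of $Z_{s_i}^{i-1}$. The conditional entropy of $W$ decreases by that same amount. Hence $\Psi_i\leq\Psi_{i-1}$.

If $i$ is hidden, then $\Gamma^i=\Gamma^{i-1}$. Only the terms of the $|K_i|-1$ receivers change, and each grows by at most $\ell_i$. Therefore
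\begin{equation}
\Psi_n\leq\sum_{i\text{ hidden from }\cA}(|K_i|-1)\ell_i.
\label{eq:upper}
\end{equation}

\emph{2) Lower bound on $\Psi_n$:} Write $\Gamma=\Gamma_\cA$. Let $Z_u^+$ be $Z_u$ together with the messages destined for $u$. Then
\[
\sum_uH(Z_u\mid\Gamma)\geq\sum_uH(Z_u^+\mid\Gamma)-\eta.
\]
Take a block $P=\{u_1,\ldots,u_r\}$. Each nonconstant message of $P$ occurs in two of the variables $Z_{u_j}^+$, those of its source and its destination. Let $W^{(j)}$ collect the messages for which $j$ is the larger of these two indices. By the chain rule,
\begin{align*}
&\sum_jH(Z_{u_j}^+\mid\Gamma)-H(Z_{u_1}^+,\ldots,Z_{u_r}^+\mid\Gamma)\\
&\quad=\sum_jI(Z_{u_j}^+;Z_{u_1}^+,\ldots,Z_{u_{j-1}}^+\mid\Gamma)\\
&\quad\geq\sum_jH(W^{(j)}\mid\Gamma)\geq H(W_P\mid\Gamma).
\end{align*}
It follows that $\sum_{u\in P}H(Z_u^+\mid\Gamma)\geq H(Z_P\mid\Gamma)+H(W_P\mid\Gamma)$. Since $\Gamma$ contains the messages of the blocks in $\cA$, we also have $\sum_{P\notin\cA}H(W_P\mid\Gamma)\geq H(W\mid\Gamma)$. Summing over $P\notin\cA$ gives
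\[
\Psi_n\geq\sum_{P\notin\cA}H(Z_P\mid\Gamma_\cA)-\eta.
\]
The variables $(\Gamma_\cA,Z_P)$ and $\Gamma_{\cA\cup\{P\}}$ consist of the same messages and strings. Combining with (\ref{eq:upper}), we obtain for every $\cA$
\begin{align}
\sum_{P\notin\cA}\big[H(\Gamma_{\cA\cup\{P\}})&-H(\Gamma_\cA)\big]\nonumber\\
&\leq\eta+\sum_{i\text{ hidden from }\cA}(|K_i|-1)\ell_i.
\label{eq:increment}
\end{align}

\emph{3) Averaging:} Order the blocks uniformly at random, and let $\cA_j$ be the set of the first $j$. Given $\cA_j$, the next block is uniform among the remaining $m-j$. Let $\overline H_j$ be the average of $H(\Gamma_\cA)$ over sets of $j$ blocks. For $0\leq j<m$, (\ref{eq:increment}) yields
\[
\overline H_{j+1}-\overline H_j\leq\eta+\sum_i(|K_i|-1)\ell_i\frac{\Pr[i\text{ hidden from }\cA_j]}{m-j}.
\]
If two members of $K_i$ share a block, then $i$ is never hidden. Otherwise $K_i$ meets exactly $|K_i|$ blocks. The fraction above is then the probability that the block of $s_i$ is in position $j+1$ and is the first of these $|K_i|$ blocks. Its sum over $j$ is $1/|K_i|$. Thus
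\[
\overline H_m-\overline H_0\leq m\eta+\sum_{i:\,v(K_i)<1}v(K_i)\ell_i.
\]
Finally, $\overline H_m=H(W)=\sum_uH(W_u)$, while $\overline H_0=H(\Gamma_\emptyset)\leq\sum_{i:\,v(K_i)=1}\ell_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of necessity in Theorem~\ref{thm:capacity}]
Fix a policy and a horizon $T$. Condition on $\omega$ and on all payloads that are not declared delivered at time $T$. The schedule and all coding functions are now fixed. Let $W_u$ consist of the declared payloads of user $u$. These messages are independent and have total entropy $b\Lambda(T)$.

List the transmissions by slot, in any order within a slot, and apply Lemma~\ref{lem:entropy} with the pairs as blocks. Each $W_u$ has at most $bA_{max}T$ bits. Fano's inequality, averaged over the conditioning, gives $\E{\eta}\leq N(1+bA_{max}T\epsilon_T)=o(T)$. Let $Y_c(t)$ be the value of the transmission in cell $c$ and slot $t$, or zero if the cell is idle. Taking expectations in the lemma and dividing by $b$,
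\begin{equation}
\E{\Lambda(T)}\leq\sum_{t=0}^{T-1}\sum_c\E{Y_c(t)}+o(T).
\label{eq:value}
\end{equation}
We have $Y_c(t)\leq V_c(\chi(t))$, and the mean of the latter converges to $\E{V_c}$. Hence (\ref{eq:support}) and (\ref{eq:muV}) imply $\lambda\leq\mu_L$.
\end{IEEEproof}

\subsection{Proof of Sufficiency}
\label{sec:sufficiency}

A source $u$ meets a given group of relays exactly as often as its partner $u'$ does. We therefore let $u$ broadcast packets to a group, and let that same group hand them to $u'$ as part of an XOR.

Each user keeps a source queue. There is also a relay queue $Q(u,G,w)$ for each user $u$, each set $G\not\ni u$ such that $G\cup\{u\}$ is pair-free and has at most $L$ members, and each $w\in G$. Its packets originate at $u$, are stored by all members of $G$, and are forwarded by $w$ alone.

The algorithm has a parameter $\delta\in(0,1)$ and an \emph{activation function} $x$ with values in $[0,1]$ and $x(0)=0$. Define
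\[
\mu(x)=\frac1N\sum_c\E{x(V_c)V_c},\quad e(x)=\frac1N\sum_c\E{x(V_c)}.
\]
For Theorem~\ref{thm:capacity} we take $x(V)=1$ for all $V>0$, so that $\mu(x)=\mu_L$. Other choices are used in Sec.~\ref{sec:energy}.

{\bf Coded 2-Hop Relay Algorithm:} In each slot, cell $c$ is active with probability $x(V_c)$. An active cell proceeds as follows.
\begin{enumerate}
\item Among the permitted transmissions of value $V_c$, keep those with the largest $R$, and of these keep those with the smallest $|K|$. Select one, $(s,K,R)$, uniformly.
\item If $K=\{s,s'\}$, user $s$ sends up to $R$ packets from its source queue to $s'$.
\item If $K$ is pair-free, let $k=|K|$. Perform (a) with probability $(1-\delta)(k-1)/k$, and (b) otherwise.
\begin{enumerate}
\item \emph{Spread:} Choose $w$ uniformly from $G=K\setminus\{s\}$. User $s$ broadcasts up to $R$ packets from its source queue, and they move to $Q(s,G,w)$.
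\item \emph{Deliver:} For each $y\in K\setminus\{s\}$, remove up to $R$ packets from $Q(y',K\setminus\{y\},s)$ and pad them with zeros to $Rb$ bits. User $s$ broadcasts the XOR of these $k-1$ strings.
\end{enumerate}
\end{enumerate}

Steps 2 and 3 cover all cases. If a permitted $K$ contains a pair, one member of the pair is in the cell and can send to the other alone at the same or a higher rate. Step~1 prefers that transmission to any larger $K$.

We analyze each queue separately, using the following form of the delayed drift argument of \cite{UN}.

\begin{lem}
\label{lem:drift}
Let $U(t)\geq0$ satisfy $U(0)=0$, $|U(t+1)-U(t)|\leq B$, and
\[
U(t+1)\leq\max[U(t)-S(t),0]+A(t),
\]
where $0\leq S(t),A(t)\leq B$. Suppose that for some $r>0$, $\delta\in(0,1)$ and all $t\geq d$,
\begin{gather*}
(1-\delta/4)r\leq\E{S(t)\mid U(t-d)}\leq(1+\delta/4)r,\\
\E{A(t)\mid U(t-d)}\leq(1+\delta/4)(1-\delta)r.
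\end{gather*}
Then $\limsup_{T}\frac1T\sum_{t<T}\E{U(t)}\leq2B(2d+1)/\delta$.
\end{lem}
\begin{IEEEproof}
The calculation is in Appendix~A.
\end{IEEEproof}

\begin{thm}
\label{thm:delay}
In the network of Sec.~\ref{sec:model}, let $\lambda=\rho\mu(x)>0$ with $\rho<1$. Put $\delta=(1-\rho)/2$, $d=d(\delta/4)$ and $B=\max\{A_{max},R_1\}$. The Coded 2-Hop Relay Algorithm supports $\lambda$ without decoding errors and has $\overline e\leq e(x)$. Its average delay satisfies
\begin{equation}
\overline D\leq\frac{4B(2d+1)(N-1)^{L-1}}{\lambda(1-\rho)}.
\label{eq:delay}
\end{equation}
\end{thm}

\begin{IEEEproof}
In Step 3(b), the string meant for $y$ is known to all of $K\setminus\{y\}$. So $s$ can form the XOR, and each receiver can cancel every string but its own. Decoding is therefore exact. The energy bound holds because only active cells transmit.

A relabeling of the users that maps pairs to pairs preserves both the stationary law of $\chi$ and the rule in Step~1. Such relabelings carry any $(s,K)$ with $K$ pair-free to any other of the same size. Consider the steady-state mean of the variable that equals $R$ when a given $(s,K)$ is selected at rate $R$, and zero when it is not selected. This mean is a common number $r_k$ for all pair-free $K$ of size $k$, and a common number $r_0$ for all $K=\{s,s'\}$. A user belongs to $n_k=2^{k-1}\binom{M-1}{k-1}$ pair-free sets of size $k$. Adding the values of the selected transmissions gives
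\begin{equation}
\mu(x)=r_0+\sum_{k=2}^{\min\{L,M\}}n_kr_k\frac{k-1}k.
\label{eq:rates}
\end{equation}

For any queue, let $S(t)$ be the rate $R$ of an action that draws from it in slot $t$, or zero if there is none. For a relay queue, define $A(t)$ in the same way from actions that feed it. For a source queue, let $A(t)$ be the new arrivals. Only one user can serve a given queue and only one can feed it, so the sample path conditions of Lemma~\ref{lem:drift} hold. Denote steady-state means by $\overline S$ and $\overline A$.

\emph{1) Source queues:} Steps 2 and 3(a) serve these queues. By (\ref{eq:rates}), $\overline S\geq(1-\delta)\mu(x)$. Hence
\[
\overline A=\lambda=(1-2\delta)\mu(x)\leq(1-\delta)\overline S.
\]

\emph{2) Relay queues:} Let $|G|=k-1$. The queue $Q(u,G,w)$ is fed when $(u,G\cup\{u\})$ spreads and chooses $w$. It is served when $(w,G\cup\{u'\})$ delivers. Both sets are pair-free and of size $k$, so
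\begin{equation}
\overline A=\frac{(1-\delta)r_k}k,\qquad
\overline S=\frac{(1+(k-1)\delta)r_k}k.
\label{eq:relay}
\end{equation}
Again $\overline A\leq(1-\delta)\overline S$. If $r_k=0$ the queue is never fed, because every location vector has positive stationary probability.

The actions in slot $t$ depend only on $\chi(t)$ and fresh coin flips, and new arrivals are independent of the past. By the Markov property and (\ref{eq:mix}), Lemma~\ref{lem:drift} applies with $r=\overline S$ to every queue that is ever fed. Since $n_k\leq(N-2)^{k-1}/(k-1)!$, the number of queues per source is at most
\[
1+\sum_{k=2}^L(N-2)^{k-1}\leq(N-1)^{L-1}.
\]
The time average expected number of undelivered packets is thus at most $2B(2d+1)N(N-1)^{L-1}/\delta$. This implies (\ref{eq:support}). Dividing by $N\lambda$ gives (\ref{eq:delay}) by Little's Theorem.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:capacity}.

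\subsection{Discussion and Numerical Examples}

For $L=2$ we have $g_1=0$ and $g_k=1/2$ for $k\geq2$. Then (\ref{eq:mu}) reduces to the two expressions of \cite[Theorem~1]{UN}, as checked in Appendix~B. Thus coding without overhearing does not raise the capacity. This special case can also be obtained by averaging cut-set bounds over the cuts that split every pair. However, that average gives a pair-free set of size $k$ the weight $1-2^{1-k}$, which exceeds $1-1/k$ for all $k\geq3$.

Comparing (\ref{eq:mu}) term by term gives
\[
\mu_2\leq\mu_L\leq2(1-1/L)\mu_2.
\]
A gain bound of this form was obtained in \cite{LLC} for a particular XOR architecture. The first inequality is strict if $L\geq3$, $N\geq6$ and $\pi_c+\beta_c<1$ for some $c$, since then $z_3>0$. The proof of (\ref{eq:value}) does not use equal arrival rates, so $N\mu_L$ is also the largest possible sum rate.

The example in \cite[Sec.~V]{UN} has $N=6$, $C=4$, uniform $\pi$, $R_1=1$ and $R_2=0$. Here $q=721/4096$, $h_2(c)=972/4096$ and $h_3(c)=216/4096$. Hence
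\[
\mu_2=\frac{1315}{6144},\qquad \mu_N=\frac{1351}{6144}.
\]
With $\nu=27/1024$, the gain exhibited in \cite{UN} is $\nu/36$ for four of the users. The optimal common gain is $2\nu/9$, eight times as much, for all six.

Now keep $R_1=1$, $R_2=0$ and uniform $\pi$, and let $N\to\infty$ at fixed $\theta$. Then $q\to0$ and the cell occupancy becomes Poisson, so
\[
\mu_N\to\frac{e^{-\theta}}\theta\sum_{k\geq2}\frac{k-1}k\,\frac{\theta^k}{k!},\qquad
\mu_2\to\frac{1-e^{-\theta}-\theta e^{-\theta}}{2\theta}.
\]
The routing limit is about $0.149$ at its best density \cite{NM}. The coded limit is about $0.184$ at $\theta=2.3$. The ratio of the two limits tends to $2$ as $\theta\to\infty$.

The bound (\ref{eq:delay}) grows exponentially in $L$, and we do not claim that it is optimal. A network with full broadcast can run the algorithm with a smaller $L$ to trade rate for a smaller delay bound.

\section{Minimum Energy Function}
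\label{sec:energy}

Every transmission costs the same energy, so it is natural to use those of highest value first. Let $v_1>\cdots>v_I$ be the positive values that $V_c$ can take, over all cells $c$, and let $\varphi_i=\frac1C\sum_c\Pr[V_c=v_i]$. Thus $\varphi_i$ is the sum of those probabilities in (\ref{eq:probs}) whose coefficient inside the brackets of (\ref{eq:mu}) is $v_i$. Define
\[
\lambda_j=\frac1\theta\sum_{i\leq j}\varphi_iv_i,\qquad e_j=\frac1\theta\sum_{i\leq j}\varphi_i,
\]
so that $\lambda_0=e_0=0$ and $\lambda_I=\mu_L$.

\begin{thm}
\label{thm:energy}
For the network of Sec.~\ref{sec:model} and $1\leq j\leq I$,
\begin{equation}
\Phi(\lambda)=e_{j-1}+\frac{\lambda-\lambda_{j-1}}{v_j}\quad\text{if }\lambda_{j-1}\leq\lambda<\lambda_j.
\label{eq:phi}
\end{equation}
For fixed $\lambda\in(0,\mu_L)$ and a fixed network, energy at most $\Phi(\lambda)+\epsilon$ is achievable with average delay $O(1/\epsilon)$ as $\epsilon\to0$.
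\end{thm}

For $L=2$ and $R_1\geq2R_2$ the possible values are $R_1$, $R_1/2$, $R_2$ and $R_2/2$, and (\ref{eq:phi}) is the curve of \cite[Theorem~3]{UN}. Coding without overhearing therefore saves no energy either.

\subsection{Proof of Necessity}
\begin{IEEEproof}
Let $a_c(t)$ be $1$ if cell $c$ transmits in slot $t$, and $0$ otherwise. In both cases
\[
Y_c(t)\leq v_ja_c(t)+\max\{V_c(\chi(t))-v_j,0\}.
\]
Substitute this in (\ref{eq:value}), divide by $NT$, and take upper limits. For a policy that supports $\lambda$,
\begin{align*}
\lambda&\leq v_j\overline e+\frac1\theta\sum_{i<j}\varphi_i(v_i-v_j)\\
&=v_j\overline e+\lambda_{j-1}-v_je_{j-1}.
\end{align*}
So $\overline e$ is at least the right side of (\ref{eq:phi}).
\end{IEEEproof}

\subsection{Proof of Sufficiency}
\begin{IEEEproof}
For $\lambda=0$ the network stays idle. Otherwise choose $\hat\lambda\in(\lambda,\lambda_j]$. Set $x(V)=1$ for $V>v_j$, $x(V)=0$ for $V<v_j$, and
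\[
x(v_j)=\frac{\hat\lambda-\lambda_{j-1}}{\lambda_j-\lambda_{j-1}}.
\]
Then $\mu(x)=\hat\lambda$ and $e(x)=e_{j-1}+(\hat\lambda-\lambda_{j-1})/v_j$. For small $\epsilon$, take $\hat\lambda=\lambda+v_j\epsilon$ and apply Theorem~\ref{thm:delay} with $\rho=\lambda/\hat\lambda$. The energy exceeds the right side of (\ref{eq:phi}) by at most $\epsilon$. Since $1-\rho=v_j\epsilon/\hat\lambda$, and $d(\cdot)$ grows logarithmically by geometric convergence of a finite ergodic chain, (\ref{eq:delay}) bounds the delay by $O(\epsilon^{-1}\log(1/\epsilon))$. The second part of Appendix~A removes the logarithm for a fixed network.
\end{IEEEproof}

\section{Capacity with Wider Reception and General Pairings}
\label{sec:ext}

\subsection{Several Receivers in Adjacent Cells}

Under \emph{wide reception}, the set $K$ of a rate $R_2$ transmission may contain any number of users from the adjacent cells, still subject to $|K|\leq L$. Let $L\geq3$, and let $\widetilde V_c$ be the largest value now permitted in cell $c$.

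As before, $\widetilde V_c$ is zero for an empty cell and $R_1$ for a cell that contains a pair. Otherwise, suppose that the cell holds $k\geq1$ users and its adjacent cells hold $j$. Then $\widetilde V_c=\max\{R_1g_k,R_2\}$ if these $k+j$ users include a pair, and $\widetilde V_c=\max\{R_1g_k,R_2g_{k+j}\}$ if they do not. Appendix~B gives the probabilities of these events.

\begin{thm}
\label{thm:wide}
With paired traffic and wide reception, the capacity is at most $\widetilde\mu_L=\frac1N\sum_c\mathbb{E}\{\widetilde V_c\}$. It equals $\widetilde\mu_L$ if either of the following holds:
\begin{enumerate}
\item[(a)] $R_1\geq2R_2$, and $R_2\beta_c\leq2R_1\pi_c$ for every $c$;
\item[(b)] $R_2\sum_c\beta_c^2\leq R_1(M-1)\sum_c\pi_c^2(1-\pi_c-\beta_c)^{N-2}$.
\end{enumerate}
Under (a), formula (\ref{eq:phi}) also holds, with $\widetilde V_c$ in place of $V_c$.
\end{thm}

Condition (a) holds for every $N$ and $C$ if $\pi$ is uniform, $J\leq4$ and $R_1\geq2R_2$. This includes the grid simulated in \cite{UN}. Condition (b) holds for all large $N$ if $\pi$ is uniform and $J,\theta,R_1,R_2$ are fixed. Indeed, its left side is at most $R_2J^2/C$, while the lower limit of its right side is at least $R_1\theta e^{-(J+1)\theta}/2$.

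\begin{IEEEproof}
Lemma~\ref{lem:entropy} allows arbitrary sets $K_i$, so both proofs of necessity apply unchanged.

For sufficiency, run Step~1 with $\widetilde V_c$. Only one new kind of selection can occur: an \emph{exchange} $(w,\{w,u,u'\},R_2)$, where both $u$ and $u'$ are in adjacent cells. By the symmetry used in Theorem~\ref{thm:delay}, every choice of $w$ and $\{u,u'\}$ is offered the same steady-state rate $r_*$. The right side of (\ref{eq:rates}) gains the term $(M-1)r_*$. If $r_*=0$, the earlier proof applies.

Suppose that $0<r_*\leq r_2$. We use two-way relaying \cite{WCK}. Whenever a pair-free $(u,\{u,w\},R)$ is selected, divert it from Step~3 with probability $r_*/r_2$. A diverted transmission is idle with probability $\delta$. Otherwise $u$ moves up to $R$ packets from its source queue to a new queue $Q^*(u,w)$ at $w$, and keeps copies. In an exchange, $w$ removes up to $R_2$ packets from each of $Q^*(u,w)$ and $Q^*(u',w)$, and sends the XOR of the two padded strings. Each partner cancels its own packets.

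The queue $Q^*(u,w)$ has $\overline A=(1-\delta)r_*$ and $\overline S=r_*$. The other relay queues satisfy (\ref{eq:relay}), with $r_2$ replaced by $r_2-r_*$. Diversion raises the service rate of each source queue by
\[
(1-\delta)(N-2)(r_*-r_*/2)=(1-\delta)(M-1)r_*,
\]
so this rate is again at least $(1-\delta)\mu(x)$. Lemma~\ref{lem:drift} then applies to all queues as before.

It remains to check that $r_*\leq r_2$. The total rate offered to exchanges is $F_*=N(M-1)r_*$, and that offered to pair-free sets of size two is $F_2=2N(M-1)r_2$. We need $2F_*\leq F_2$.

Assume (a), and let $x$ be nondecreasing, as it is in both of our applications. An active cell with two or more users selects rate $R_1$. An exchange therefore requires a lone user whose partner is not adjacent, and another pair in the adjacent cells. Hence
\begin{align*}
F_*&\leq x(R_2)R_2\sum_ch_1(c)(1-\Pi_c)(M-1)\Pi_c^2\\
&\leq x(R_2)(M-1)\sum_ch_1(c)\frac{R_2\beta_c}{4(1-\pi_c)},
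\end{align*}
where we used $\Pi_c(1-\Pi_c)\leq1/4$. Cells with exactly two users and no pair give
\begin{align*}
F_2&\geq x(R_1/2)R_1\sum_ch_2(c)\\
&=x(R_1/2)(M-1)\sum_ch_1(c)\frac{R_1\pi_c}{1-\pi_c}.
\end{align*}
Thus $2F_*\leq F_2$. This proves both the capacity and the energy formula under (a).

Assume (b), and let $x(V)=1$ for $V>0$. An exchange needs a pair in the adjacent cells, so $F_*\leq R_2M\sum_c\beta_c^2$. There are $2M(M-1)$ pair-free sets of size two. Such a set is selected at rate $R_1$ whenever it is alone in a cell whose adjacent cells are empty. Hence
\[
F_2\geq2M(M-1)R_1\sum_c\pi_c^2(1-\pi_c-\beta_c)^{N-2}\geq2F_*.
\]
\end{IEEEproof}

\subsection{General Source-Destination Pairings}
\label{sec:perm}

Now let user $u$ send to $\sigma(u)$, where $\sigma$ is any permutation without fixed points. Under either reception rule, let $V_c^0$ be the maximum of $R(1-1/|K|)$ over the transmissions permitted in cell $c$, or zero if there is none. Put
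\[
\mu^0=\frac1N\sum_c\E{V_c^0},\qquad\kappa=\sum_c(\pi_c+\beta_c)^2.
\]
Neither quantity depends on $\sigma$.

\begin{thm}
\label{thm:perm}
For every integer $n\geq3$, the capacity $\mu^\sigma$ satisfies
\[
\mu^0\leq\mu^\sigma\leq\frac{\mu^0+R_1n\kappa/4}{1-2/n}.
\]
If $\pi$ is uniform and $J,R_1$ are fixed, then $\mu^\sigma=\mu^0+O(C^{-1/2})$, uniformly in $N$, $L$ and $\sigma$.
\end{thm}
\begin{IEEEproof}
Both bounds are proved in Appendix~C.
\end{IEEEproof}

\section{Conclusions}

For paired traffic at a common rate, with overhearing inside the sender's cell and schedules independent of packet contents, we found the capacity and the minimum energy function of the cell-partitioned network over all network codes. Two hops and XOR operations suffice to approach both. Without overhearing, the routing limits of \cite{UN} cannot be improved by coding. With it, a meeting of $k$ users that includes no pair is worth $(k-1)/k$ of a direct transmission, compared with $1/2$ under routing.

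We have not determined the full region of unequal rates, the exact capacity under wide reception when both conditions of Theorem~\ref{thm:wide} fail, or the least delay at which the coding gain can be obtained.

\section*{Appendix A\\Proof of Lemma~\ref{lem:drift} and of the Delay Bound in Theorem~\ref{thm:energy}}

\emph{Proof of Lemma~\ref{lem:drift}:} Write $S=S(t)$ and $A=A(t)$. Squaring the queue inequality gives
\begin{equation}
U(t+1)^2-U(t)^2\leq S^2+A^2-2U(t)(S-A).
\label{eq:square}
\end{equation}
We have $S^2+A^2\leq B(S+A)$ and $|U(t)-U(t-d)|\leq dB$. The right side is therefore at most
\[
B(2d+1)(S+A)-2U(t-d)(S-A).
\]
Given $U(t-d)$, the mean of $S+A$ is at most $(1+\delta/4)(2-\delta)r\leq2r$. The mean of $S-A$ is at least
\[
\big[(1-\delta/4)-(1+\delta/4)(1-\delta)\big]r\geq\delta r/2.
\]
Hence, for $t\geq d$,
\begin{align*}
&\E{U(t+1)^2}-\E{U(t)^2}\\
&\qquad\leq r\big[2B(2d+1)-\delta\,\E{U(t-d)}\big].
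\end{align*}
Sum over $d\leq t<T+d$, use $U(d)\leq dB$, divide by $r\delta T$, and let $T\to\infty$.

\emph{Delay for a fixed network:} Fix $\lambda\in(0,\mu_L)$ and run the algorithm as in Sec.~\ref{sec:energy}, so that $\delta$ is of order $\epsilon$. Consider a queue with $\overline S>0$. Let $f(\chi)$ be the mean of $S(t)-A(t)$ given $\chi(t)=\chi$. The proof of Theorem~\ref{thm:delay} shows that $f_{av}\geq\delta\overline S$.

Let $\pi_*>0$ be the least stationary probability of a location vector. Given the history up to the start of slot $t$, including $\chi(t)$, the mean of $S(t)+A(t)$ is at most $2\overline S/\pi_*$. In particular $|f|\leq2\overline S/\pi_*$. By geometric convergence, the series
\[
\psi(\chi)=\sum_{i\geq0}\big[\E{f(\chi(t+i))\mid\chi(t)=\chi}-f_{av}\big]
\]
satisfies $|\psi|\leq\tau\overline S$, where $\tau$ depends only on the chain $\chi(t)$. It also satisfies
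\[
\E{\psi(\chi(t+1))\mid\chi(t)}-\psi(\chi(t))=f_{av}-f(\chi(t)).
\]
Put $\Xi(t)=U(t)^2-2U(t)\psi(\chi(t))$. By (\ref{eq:square}) and $|U(t+1)-U(t)|\leq B$,
\begin{align*}
\Xi(t+1)-\Xi(t)\leq{}&B(S+A)+2B\tau\overline S-2U(t)(S-A)\\
&-2U(t)\big[\psi(\chi(t+1))-\psi(\chi(t))\big].
\end{align*}
Taking expectations, the terms in $f(\chi(t))$ cancel, and
\[
\E{\Xi(t+1)-\Xi(t)}\leq2\overline S\big[B(\tau+1/\pi_*)-\delta\,\E{U(t)}\big].
\]
Since $\Xi(0)=0$ and $\Xi(t)\geq-(\tau\overline S)^2$, summing shows that the time average expected backlog is at most $B(\tau+1/\pi_*)/\delta$. The number of queues is fixed, so the delay is $O(1/\epsilon)$.

\section*{Appendix B\\Derivation of Probability Expressions}

\emph{Derivation of $q$:} Each of the $M$ pairs lies in cell $c$ with probability $\pi_c^2$, independently of the others.

\emph{Derivation of $q_k,p_k,z_k$:} There are $2^k\binom Mk$ pair-free sets of size $k$. Each is the exact set of occupants of $c$ with probability $\pi_c^k(1-\pi_c)^{N-k}$, which gives $h_k(c)$. Given the occupants, the other $N-k$ users lie in adjacent cells independently, each with probability $\Pi_c$. None of the $k$ partners does so with probability $(1-\Pi_c)^k$, and no user does so with probability $(1-\Pi_c)^{N-k}$. This proves (\ref{eq:probs}).

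\emph{Reduction to routing:} The probabilities $p,q',p',q'',p''$ of \cite{UN} satisfy
\begin{gather*}
q'=q_1,\qquad p'=q_1+p_1,\qquad q''=\sum_{k\geq1}q_k,\\
p''=\sum_{k\geq2}(p_k+z_k),\qquad p-q=\sum_{k\geq2}(q_k+p_k+z_k).
\end{gather*}
If $R_1\geq2R_2$, then (\ref{eq:mu}) gives $2\theta\mu_2=R_1(p+q)+R_2(p'+q')$. If $R_1<2R_2$, it gives $2\theta\mu_2=2R_1q+2R_2q''+R_1p''+R_2(p'-q')$. These are the expressions of \cite[Theorem~1]{UN}.

\emph{Wide reception:} For $k+j\leq M$, the probability that $c$ holds $k$ users, its adjacent cells hold $j$, and these users are together pair-free is
\[
h_{k,j}(c)=\frac{2^{k+j}M!\;\pi_c^k\beta_c^j(1-\pi_c-\beta_c)^{N-k-j}}{k!\,j!\,(M-k-j)!}.
\]
With probability $h_k(c)-\sum_jh_{k,j}(c)$, the cell holds a pair-free set of $k$ users, while the cell and its adjacent cells together contain a pair.

\section*{Appendix C\\Proof of Theorem~\ref{thm:perm}}

\emph{Lower bound:} Activate every cell with $V_c^0>0$, use $R(1-1/|K|)$ as the value in Step~1, and apply Step~3 to every selection. The selection rule is now invariant under all relabelings of the users. Thus every $(s,K)$ with $|K|=k$ is offered a common rate $r_k$.

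If $u$ spreads packets to a set $G$ that contains $\sigma(u)$, they are delivered at once. Otherwise they join $Q(u,G,w)$. In Step~3(b), receiver $y$ is served from $Q(\sigma^{-1}(y),K\setminus\{y\},s)$, which is regarded as empty if $\sigma^{-1}(y)\in K$. Decoding works as before.

The queue $Q(u,G,w)$ is fed by $(u,G\cup\{u\})$ and served by $(w,G\cup\{\sigma(u)\})$, so (\ref{eq:relay}) holds. Each source queue has $\overline S=(1-\delta)\mu^0$. Lemma~\ref{lem:drift} shows that every $\lambda<\mu^0$ is supported.

\emph{Upper bound:} Make each cycle of $\sigma$ of length at most $n$ a block. Cut each cycle of length $\ell>n$ into $\lceil\ell/n\rceil\leq2\ell/n$ arcs of at most $n$ users, and make each arc a block. At most $2N/n$ sessions join different blocks. Their expected number of arrivals in $T$ slots is at most $2N\lambda T/n$.

Condition on all payloads of these sessions, and apply the argument of Sec.~\ref{sec:necessity} to the others. This gives
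\[
N\lambda(1-2/n)\leq\sum_c\E{\max R\,v(K)},
\]
where the maximum is over transmissions permitted in cell $c$ and $v$ refers to the new blocks. The maximum equals $V_c^0$ unless two users of one block lie in $c$ and its adjacent cells. In that event it exceeds $V_c^0$ by at most $R_1/2$. There are at most $Nn/2$ ways to choose two users from one block, so the event has probability at most $(Nn/2)(\pi_c+\beta_c)^2$. The sum is therefore at most $N\mu^0+NR_1n\kappa/4$.

Finally, $\mu^0\leq R_1$ because at most $N$ cells are occupied. For uniform $\pi$ we have $\kappa\leq(J+1)^2/C$. Taking $n=\max\{3,\lceil\sqrt C\rceil\}$ gives the last assertion.

\end{document}
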